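# Thompson Sampling Inflates Wald Error Rates by Exactly a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald statistics computed after Thompson sampling (TS) need not be asymptotically normal, and recent work repairs this by modifying the algorithm. We ask how wrong a small Wald $p$-value is without the repair. We study $K$-armed Gaussian bandits under TS with any index-variance multiplier $\sigma\ge1$, where $\sigma=1$ is vanilla TS. First, we prove that a Wald test of nominal level $\alpha$ has error probability $O(\alpha\log(1/\alpha))$, uniformly over the horizon, the means and $\sigma$. This gives finite-sample confidence intervals with no iterated logarithm of the horizon. Second, we find the exact leading constant for every mean vector. For an arm tied for best, the lower-tail error is asymptotic to $\sigma^{-1}\alpha\log(1/\alpha)$, however many arms are tied. The same law gives the type I error of the two-armed $z$-test. Ties are not the worst case: the largest constant has order $\sigma^{-3/4}$ and occurs when the tested arm is uniquely best by a small margin.

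## 1 Introduction

The simplest analysis of a bandit experiment standardizes each sample mean by its realized sample size and compares the result with a normal quantile. This is asymptotically justified when the algorithm is *stable*, meaning that its pull counts are deterministic to first order (Lai and Wei, 1982). TS is unstable when several arms are optimal (Kalvit and Zeevi, 2021; Han, 2026). Halder et al. (2025) and Yan and Zhong (2026) restore stability by multiplying the index variance by a diverging factor $\sigma$, at a corresponding cost in regret.

These results decide whether the normal approximation holds. They do not say what a small $p$-value is worth when it fails. An auxiliary lemma of Yan and Zhong suggests that the damage is limited. It states that, for large $\sigma$ and some small $\kappa>0$, the Wald statistic $W$ of an optimal arm has $\mathbb E e^{\kappa W^2}$ bounded uniformly in time. The law of the iterated logarithm rules out such a bound for general adaptive designs, so the lemma reflects something specific to TS. This raises our question:

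> *What is the true error rate of a level-$\alpha$ Wald test on data collected by Thompson sampling?*

### 1.1 Contributions

The answer is that the error rate can exceed $\alpha$ by a factor of order $\log(1/\alpha)$, and by no more.

- **A finite-sample tail bound.** We prove $\mathbb P(|W|\ge z)\le C_K(1+z^2)\overline\Phi(z)$ for every arm, horizon, mean vector and $\sigma\ge1$ (Theorem 3.1). For Gaussian noise, this extends the lemma of Yan and Zhong to vanilla TS, to all arms and to every $\kappa<1/2$, with a constant free of the means.
- **Exact error rates.** We compute the coefficient of $\alpha\log(1/\alpha)$ as an explicit function of one rescaled gap (Theorem 3.2). It equals $1/\sigma$ at a tie. Its maximum is strictly larger and has order $\sigma^{-3/4}$ (Proposition 3.3).
- **Inference without stability.** We obtain the asymptotic size of the two-armed $z$-test (Theorem 3.4). We also show that replacing the critical value $z$ by $z+(2\log z+C_K)/z$ gives valid armwise intervals in finite samples, and that the coefficient $2$ is optimal (Corollary 3.5).

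### 1.2 Related Work

**Limit laws for TS.** The closest work besides Yan and Zhong (2026) is Han (2026). For a fixed instance with $m\ge2$ optimal arms, he shows that the Wald statistic of an optimal arm converges to a law $\mathscr N_m$ defined through the invariant measure of a diffusion. He notes that its analytic properties are largely unknown, and calibrates intervals by simulation, using the optimal set. Fan and Glynn (2022) study the typical pull counts of suboptimal arms. Kuang and Wager (2024) derive diffusion limits for gaps of order $T^{-1/2}$. We know of no earlier sharp tail estimate for the Wald statistic under TS.

**Accuracy of the normal approximation.** Han, Khamaru and Zhang (2024) and Halder et al. (2026) prove quantitative central limit theorems for stable algorithms. Wang, Chen and Lu (2026) find the leading bias and size distortion for stable deterministic index rules, and list TS as an open direction. We instead control relative error at small levels, for an algorithm that is unstable.

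**Design-free bounds.** Confidence sequences (Howard et al., 2021) and the risk bounds of Shin, Ramdas and Rinaldo (2019) apply to every design. They necessarily pay at least an iterated logarithm of the sample size. Theorem 3.1 removes this factor for TS at a fixed horizon.

**Techniques.** Our change of measure is the mixture likelihood ratio method for repeated significance tests (Lai and Siegmund, 1977; Siegmund, 1985). Splitting rounds by the height of the winning index, with geometric waiting times, follows Agrawal and Goyal (2017). The gamma law in our proof is a discrete counterpart of the identities of Lamperti (1972) and Dufresne (1990). We prove the versions we need.

### 1.3 Notations

Let $\phi$, $\Phi$ and $\overline\Phi$ be the standard normal density, distribution function and upper tail. Put $q=-\log\overline\Phi$, and define $z_\alpha$ by $\overline\Phi(z_\alpha)=\alpha$. Constants $C,c>0$ may change between lines and depend only on $K$ unless stated otherwise. Mills' ratio gives

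$$\tfrac12 z_\alpha\phi(z_\alpha)\sim\alpha\log(1/\alpha)\qquad(\alpha\to0).\tag{1}$$

## 2 Preliminaries

There are $K\ge2$ arms, and arm $b$ gives independent $\mathcal N(\mu_b,1)$ rewards. Let $N_{b,t}$ and $\widehat\mu_{b,t}$ be its pull count and sample mean at time $t$, and let $\mathcal F_t$ be the history. After pulling each arm once, TS draws

$$\theta_{b,t+1}=\widehat\mu_{b,t}+\sqrt{\sigma/N_{b,t}}\;Z_{b,t+1}$$

with independent standard normal $Z_{b,t+1}$, and pulls $A_{t+1}=\arg\max_b\theta_{b,t+1}$. The multiplier $\sigma\ge1$ is constant during a run. This covers the vanilla and variance-inflated rules of Yan and Zhong (2026).

The Wald statistic and the *signed gap* of arm $a$ are

$$W_{a,T}=\sqrt{N_{a,T}}\,(\widehat\mu_{a,T}-\mu_a),\qquad D_a=\max_{b\ne a}\mu_b-\mu_a .$$

Thus $D_a=0$ when arm $a$ is tied for best, and $D_a<0$ when it is uniquely best.

## 3 Theoretical Guarantees

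**A uniform tail bound.** Our first result needs no asymptotics and no condition on the gaps.

**Theorem 3.1 (Finite-sample tail bound).** *For each $K\ge2$ there is $C_K<\infty$ such that, for all $\sigma\ge1$, $T\ge K$, $\mu\in\mathbb R^K$, arms $a$ and $z\ge0$,*

$$\mathbb P(|W_{a,T}|\ge z)\le C_K(1+z^2)\,\overline\Phi(z).$$

*Proof.* See Appendix B.3. ∎

Integrating gives $\mathbb E e^{\kappa W_{a,T}^2}\le C(1-2\kappa)^{-3/2}$ for $0\le\kappa<1/2$. This is the range of $\kappa$ available under a fixed design.

**Exact error rates.** Define

$$\psi_\sigma(y)=\frac{\exp(\sigma y-e^y)}{\Gamma(\sigma+1)},\qquad \Psi_\sigma(\gamma)=\int_{\mathbb R}\psi_\sigma\big(u+\gamma e^{u/2}\big)\,du .$$

For a threshold $z$, put

$$n_*=\frac{Tz^2\,\overline\Phi(z/\sqrt\sigma)}{2\sigma^2},\qquad \gamma_a=\frac{zD_a\sqrt{n_*}}{\sigma}.$$

**Theorem 3.2 (Exact error rates).** *Fix $K\ge2$ and $\sigma\ge1$. Let $\alpha\to0$ and $z=z_\alpha$. Let $T$ and $\mu$ vary with $\alpha$, subject only to*

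$$T\,\overline\Phi(z/\sqrt\sigma)\to\infty.\tag{2}$$

*Then*

$$\mathbb P(W_{a,T}\le -z)=\big(\Psi_\sigma(\gamma_a)+o(1)\big)\,\alpha\log\frac1\alpha,\qquad \mathbb P(W_{a,T}\ge z)=o\Big(\alpha\log\frac1\alpha\Big).$$

*Proof.* See Appendix B.4. ∎

For vanilla TS, condition (2) is just $T\alpha\to\infty$. Remark B.3 shows that this threshold is sharp.

**Proposition 3.3 (Ties are not the worst case).** *The function $\Psi_\sigma$ is continuous and vanishes at $\pm\infty$. It satisfies $\Psi_\sigma(0)=1/\sigma$, and $\Psi_\sigma(\gamma)<1/\sigma$ for $\gamma>0$. Its maximum $c_\sigma$ satisfies $c_\sigma>1/\sigma$, and $c_\sigma\asymp\sigma^{-3/4}$ uniformly in $\sigma\ge1$.*

*Proof.* See Appendix C. ∎

So the worst-case lower-tail error is asymptotic to $c_\sigma\alpha\log(1/\alpha)$, whatever the number of arms. Numerical integration gives $c_1\approx2.2$. For vanilla TS, the worst case has the tested arm ahead by a margin of order $1/(\sqrt{T\alpha}\log(1/\alpha))$.

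The formula at ties can be compared with published simulations. Solving $\alpha\log(1/\alpha)=0.025$ predicts a lower $2.5\%$ quantile of $-2.60$ for any number of tied arms, in place of the normal value $-1.96$. For vanilla TS started from a normal prior, Han (2026, Table 1) reports $-2.57,-2.52,-2.52,-2.53,-2.51$ with two to six tied arms.

**Comparing two arms.** For $K=2$, the usual two-sample statistic is

$$V_T=\frac{\widehat\mu_{1,T}-\widehat\mu_{2,T}-(\mu_1-\mu_2)}{\sqrt{1/N_{1,T}+1/N_{2,T}}}.$$

**Theorem 3.4 (The two-armed $z$-test).** *Let $K=2$. Under the assumptions of Theorem 3.2,*

$$\mathbb P(V_T\le-z)=\big(\Psi_\sigma(\gamma_1)+o(1)\big)\,\alpha\log\frac1\alpha .$$

*Proof.* See Appendix B.5. ∎

By symmetry, the two-sided $z$-test of $\mu_1=\mu_2$ at nominal level $\alpha$ has type I error $(1+o(1))\sigma^{-1}\alpha\log(1/\alpha)$.

**Corollary 3.5 (Corrected critical values).** *There is $C_K'$ such that, for all $\alpha\le1/10$, $\sigma\ge1$, $T\ge K$ and $\mu$, with $z=z_{\alpha/2}$,*

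$$\mathbb P\left(|\widehat\mu_{a,T}-\mu_a|\le\frac{z+(2\log z+C_K')/z}{\sqrt{N_{a,T}}}\right)\ge1-\alpha .$$

*For each fixed $\sigma$, the statement is false if $2$ is replaced by a smaller number, whatever the value of $C_K'$.*

*Proof.* Let $h=2\log z+C_K'$. Since $q'(x)\ge x$, we have $\overline\Phi(z+h/z)\le e^{-h}\alpha/2$. Also $z+h/z\le(2+C_K')z$. Theorem 3.1 bounds the error by $C(2+C_K')^2e^{-C_K'}\alpha$, which is at most $\alpha$ for large $C_K'$. With a coefficient $\beta<2$, Theorem 3.2 at a tie and large $T$ gives an error of order $z^{2-\beta}\alpha\gg\alpha$. ∎

## 4 Proof Overview

This section is informal. The appendices contain the proofs.

**Step 1. Make the rare event typical.** We lower the mean of arm $a$ by $z/\sqrt n$, so that $W\approx-z$ is typical after $n$ pulls, and average over $n$. This writes the tail probability as $\frac12z\phi(z)\int J\,d\log n$ with $0\le J\le1$. The trivial bound on the integral is of order $\log T$, which is the source of the iterated logarithm in design-free intervals.

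**Step 2. Locate the sample size.** Under the shifted law, TS ends with about $n$ pulls of arm $a$ only for special values of $n$. The main obstacle is that the best competitor may be starved. For vanilla TS, a bound of order $z^{-2}$ on this event would accumulate over about $z^2$ units of $\log n$. Lemma A.2 gains the extra factor that makes the total vanish.

**Step 3. Resolve the overshoot.** Fluctuations of $W$ of size $1/z$ affect the leading constant, so first-order pull counts are not precise enough. We track the inverse selection probability of the arm. It behaves like a squared Bessel process of dimension $2\sigma+2$, and its gamma marginal produces the kernel $\psi_\sigma$.

## 5 Conclusion

TS can inflate a Wald error rate by a factor of order $\log(1/\alpha)$, and a small change of critical value compensates at every horizon. Variance inflation reduces the coefficient at rate $\sigma^{-1}$ at ties, but only at rate $\sigma^{-3/4}$ in the worst case. Our results assume Gaussian noise of known variance, whereas the lemma of Yan and Zhong allows sub-Gaussian noise. We have not computed $C_K$, and we do not know whether it can be taken independent of $K$.

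## Appendix A. Proofs for Pull Counts and Selection Probabilities

Fix an arm $a$. Multiply all rewards and indices by $\tau=\sigma^{-1/2}\le1$, and shift them so that $\max_{b\ne a}\mu_b=0$. The actions are unchanged. The indices now have variance $1/N_{b,t}$, and the noise has variance $\tau^2$. Write $\mu_a=-\Delta$, where $\Delta\in\mathbb R$, and $N=N_{a,T}$.

Generate all rewards in advance. The first $k$ rewards of arm $b$ have average $\mu_b+\tau w_b(k)/\sqrt k$, where $w_b(k)$ is a standardized sum of independent standard normals. Thus $W_{b,t}=w_b(N_{b,t})$. A *round* is a time $t\in\{K+1,\dots,T\}$, and $\Theta_t=\max_b\theta_{b,t}$ is its winning index. Put

$$\omega(\lambda)=\frac1{(1+\lambda)\sqrt{\log(e+\lambda)}}.$$

### A.1 High and low winning indices

Fix an arm $b$ and a level $y$. Let $G_k$ count the rounds with $N_{b,t-1}=k$ and $\Theta_t\le y$. Condition on all rewards, and reveal the other arms' indices first in each round. Whenever $N_{b,t-1}=k$ and these indices are all at most $y$, arm $b$ exceeds $y$ with probability

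$$\pi_k=\Phi\big((\mu_b-y)\sqrt k+\tau w_b(k)\big).$$

If it does, it is pulled and its count leaves $k$. Hence $\mathbb P(G_k\ge j\mid\text{rewards})\le(1-\pi_k)^j$, and

$$\mathbb E[G_k\mid\text{rewards}]\le\frac1{\pi_k},\qquad \mathbb E[G_k^2\mid\text{rewards}]\le\frac{2(1-\pi_k)}{\pi_k^2}.\tag{3}$$

**Lemma A.1 (High rounds).** *Let $H_b(\delta)$ count the rounds in which $b$ is pulled with $\theta_{b,t}>\mu_b+\delta$. For $\delta,s,r>0$ and $\varepsilon\in(0,1)$,*

$$\mathbb P(H_b(\delta)>s+r)\le2e^{-\varepsilon^2\delta^2s/2}+\frac Tr\,e^{-(1-\varepsilon)^2\delta^2s/2}.$$

*Proof.* By Lemma C.1(c), the first term bounds the probability that some average of $k\ge s$ rewards exceeds $\mu_b+\varepsilon\delta$. Off this event, $H_b(\delta)\le s+\#\{t:Z_{b,t}>(1-\varepsilon)\delta\sqrt s\}$. Apply Markov's inequality. ∎

**Lemma A.2 (Low rounds).** *Let $R(\delta)$ count the rounds with $\Theta_t\le-\delta$. For all $\delta,\lambda>0$,*

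$$\mathbb P\big(R(\delta)\ge\lambda/\delta^2\big)\le C\omega(\lambda).$$

*Proof.* We may assume $\lambda\ge2$. Take an arm $b$ with $\mu_b=0$ and the level $y=-\delta$, so that $R(\delta)=\sum_kG_k$. Put

$$v_k=\delta\sqrt k,\qquad x_0=\sqrt{2\log\lambda},\qquad x(v)=\sqrt{2\log\frac{\lambda}{v^2\wedge1}} .$$

The function $x(v)$ is nonincreasing, and $1\le x_0\le x(v)\le2x_0\{1+(x_0v)^{-1/2}\}$.

Let $\mathcal E$ be the event that $w_b(k)\ge-v_k-x(v_k)$ for all $k$. For $u\in2^{\mathbb Z}$, Lemma C.1(b) bounds the probability of a violation with $v_k\in[u/2,u]$ by

$$\frac C\lambda\,u^2x(u)e^{-ux_0/2}\le\frac{C}{\lambda x_0}\,r^2(1+r^{-1/2})e^{-r/2},\qquad r=ux_0 .$$

Summing over $u$ gives $\mathbb P(\mathcal E^c)\le C/(\lambda x_0)$.

Now fix $k$, and write $v=v_k$, $x=x(v)$ and $S=v+\min\{w_b(k),0\}$. Since $\tau\le1$, we have $\pi_k\ge\Phi(S)$. On $\mathcal E$ we have $S\ge-x$. Using (3), and separating $S\ge0$ from $S=-s<0$,

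$$\mathbb E[G_k^2;\mathcal E]\le Ce^{-v^2/8}+Ce^{-v^2/2}\int_0^x(1+s)^2e^{s^2/2-sv}\,ds\le Cxe^{x^2/2-x_0v/2}+Ce^{x^2/4-v^2/8}.$$

The last step splits the integral at $x/2$. Therefore $\|G_k\mathbf 1_{\mathcal E}\|_2\le Ch(v_k)$, where

$$h(v)=\frac{\sqrt{\lambda x(v)}}{v\wedge1}\,e^{-x_0v/4}+\frac{\lambda^{1/4}}{\sqrt{v\wedge1}}\,e^{-v^2/16}$$

is decreasing. By Minkowski's inequality, substituting $r=x_0v$ in the first term,

$$\|R(\delta)\mathbf 1_{\mathcal E}\|_2\le\frac C{\delta^2}\int_0^\infty vh(v)\,dv\le\frac C{\delta^2}\Big(\sqrt{\lambda/x_0}+\lambda^{1/4}\Big)\le\frac C{\delta^2}\sqrt{\lambda/x_0}.$$

Markov's inequality for the square gives $\mathbb P(R(\delta)\ge\lambda/\delta^2,\ \mathcal E)\le C/(\lambda x_0)$. ∎

### A.2 Pull counts

**Lemma A.3.** *Fix $\varepsilon\in(0,1/2)$, and let constants depend on $K$ and $\varepsilon$. For real $n\in[1,T]$, put $\ell=\log(T/n)$ and $x=\Delta\sqrt n$.*

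*(a) If $x\le(1-\varepsilon)\sqrt{2\ell}$, then $\mathbb P(N\le n)\le Ce^{-c\ell}$.*

*(b) If $x\ge(1+\varepsilon)\sqrt{2\ell}$ and $n\ge C$, then $\mathbb P(N\ge n)\le C\omega(x^2)$.*

*(c) If $\Delta<0$ and $T\ge C$, then $\mathbb P(N\le(1-\varepsilon)T)\le C\omega(T\Delta^2)$.*

*Proof.* (a) We may assume that $\ell$ is large, so that $K+n\le T/3$. Define $G_k$ for arm $a$ and level $\delta=n^{-1/2}$. On $\{N\le n\}$,

$$T\le K+n+\sum_{b\ne a}H_b(\delta)+\sum_{k\le n}G_k .$$

By Lemma A.1 with $s=r=T/(6K)$, the first sum exceeds $T/3$ with probability at most $C\exp(-ce^\ell)$.

For $k\le n$ we have $\pi_k\ge\overline\Phi(x_++1+|w_a(k)|)$. Hence

$$1/\pi_k\le Ce^{(1+\varepsilon)x_+^2/2+C_1w_a(k)^2}\le Ce^{(1-\varepsilon)\ell+C_1w_a(k)^2}.$$

By (3), the second sum has conditional mean at most $CTe^{-\varepsilon\ell}\,\Xi$, where

$$\Xi=\frac1n\sum_{k\le n}e^{C_1w_a(k)^2}\le\sum_{j\ge0}4^{-j}\max_{n4^{-j-1}<k\le n4^{-j}}e^{C_1w_a(k)^2}.$$

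Lemma C.1(b) and subadditivity give $\mathbb E\,\Xi^c\le C$ for small $c$. So $\mathbb P(\Xi>e^{\varepsilon\ell/2})\le Ce^{-c\ell}$. Off this event, the second sum reaches $T/3$ with conditional probability at most $Ce^{-\varepsilon\ell/2}$.

(b) We may assume $\Delta>0$. Let $\beta=\varepsilon/20$ and $n\ge1/\beta$. Pathwise,

$$N\le1+R(\beta\Delta)+H_a((1-\beta)\Delta).$$

Lemma A.2 gives $\mathbb P(R(\beta\Delta)\ge\beta n)\le C\omega(x^2)$. Lemma A.1, with $s=(1-3\beta)n$, $r=\beta n$ and $\beta$ in place of $\varepsilon$, gives

$$\mathbb P\big(H_a((1-\beta)\Delta)>(1-2\beta)n\big)\le2e^{-cx^2}+Ce^{\ell-(1-7\beta)x^2/2}.$$

This is at most $Ce^{-cx^2}$, because $\ell\le(1-\varepsilon)x^2/2$.

(c) On this event, some other arm has at least $\varepsilon T/K$ pulls. Every other arm has signed gap at least $|\Delta|$. If $T\Delta^2$ is large, apply (b) to each of them. Otherwise the bound is trivial. ∎

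### A.3 The inverse selection probability

Define

$$X_t=-\sqrt{N_{a,t}}\,\widehat\mu_{a,t}=\Delta\sqrt{N_{a,t}}-\tau W_{a,t},\qquad \rho_t=\frac1{\overline\Phi(X_t)},\qquad Y_t=\frac{2\sigma\rho_t}{T\Delta^2}.$$

Here $1/\rho_t$ is the conditional probability that the next index of arm $a$ exceeds the best competing mean.

**Proposition A.4.** *Let $0<\Delta\le\Delta_0$ and $L=\log(T\Delta^2)\ge0$. Let constants depend on $K$ and $\Delta_0$.*

*(a) For $s\ge0$, $\ \mathbb P(|\log\rho_T-L|\ge s)\le Ce^{-s/2}+C\omega(L)$.*

*(b) If $\sigma$ is fixed, $\Delta\to0$ and $L\to\infty$, then $Y_T\Rightarrow\mathrm{Gamma}(\sigma+1,1)$ and $\mathbb P(|W_{a,T}|\le L^{1/4})\to1$. The other means may vary arbitrarily, subject to $\max_{b\ne a}\mu_b=0$.*

*Proof.* We may assume that $L$ is large. In Steps 1–3, $o(1)$ terms are uniform as $L\to\infty$.

**Step 1: localization.** Put $t_1=\lceil Te^{-L/2}\rceil$ and $\delta=\Delta e^{-L/16}$, so that $t_1\delta^2\ge e^{3L/8}$. Let $\zeta$ be the first $t\ge t_1$ at which one of the following fails:

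1. $L/2\le\Delta^2N_{a,t}\le4L$ and $\Delta^2N_{a,t_1}\le3L/2$;
2. $|W_{a,t}|\le L^{1/4}$;
3. some $b\ne a$ has $N_{b,t}\ge t_1/K$ and $\widehat\mu_{b,t}\ge-\delta/2$.

We claim that $\mathbb P(\zeta\le T)\le C\omega(L)$. For condition 1, use Lemma A.3(a,b) at horizons $t_1$ and $T$, with $\varepsilon=1/10$. Given condition 1, condition 2 follows from Lemma C.1(b).

For condition 3, apply Lemma A.3(b) at horizon $t_1$, with $n=t_1/K$, to every arm of mean below $-\delta/4$. These arms include $a$. Outside probability $Ce^{-3L/8}$, the most pulled arm at time $t_1$ therefore has mean at least $-\delta/4$. Lemma C.1(c), applied to every arm, keeps its sample mean above $-\delta/2$ from then on. This proves the claim.

For $t_1\le t<\zeta$, we have $X_t=(1+o(1))\Delta\sqrt{N_{a,t}}$ and $\rho_t\le e^{3L}$. On $\{\zeta>t_1\}$ we also have $\rho_{t_1}\le e^{0.8L}$.

**Step 2: one-step estimates.** Put

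$$p_t=\mathbb P(A_{t+1}=a\mid\mathcal F_t),\qquad h_t=\mathbb P\Big(\max_{b\ne a}\theta_{b,t+1}>\delta\,\Big|\,\mathcal F_t\Big),\qquad r_t=p_t\rho_t .$$

For $t_1\le t<\zeta$, independence of the indices and condition 3 give

$$(1-h_t)\,\overline\Phi\big(X_t+\delta\sqrt{N_{a,t}}\big)\le p_t\le\overline\Phi\big(X_t-\delta\sqrt{N_{a,t}}\big)+e^{-t_1\delta^2/(8K)}.$$

Since $X_t\delta\sqrt{N_{a,t}}\le CLe^{-L/16}$, Lemma C.1(a) yields

$$1-h_t-o(1)\le r_t\le1+o(1).\tag{4}$$

A round in which a competing index exceeds $\delta$ either pulls $a$ or is counted by some $H_b(\delta)$. Lemma A.3(b) with $n=t_1$ and Lemma A.1 with $s=r=t_1$ therefore give

$$\mathbb E\sum_{t=t_1}^{T-1}h_t\le\mathbb EN+\sum_{b\ne a}\mathbb EH_b(\delta)\le CTe^{-L/2}.\tag{5}$$

The value of $\rho_t$ changes only when $a$ is pulled. If $N_{a,t}=k$ and the new reward is $-\Delta+\tau\xi$, then $X_{t+1}=(\sqrt kX_t+\Delta-\tau\xi)/\sqrt{k+1}$. Before $\zeta$ we have $k\ge L/(2\Delta_0^2)$, so

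$$\sqrt k\,(X_{t+1}-X_t)=(1+o(1))\Delta/2-(1+o(1))\tau\xi ,$$

with $\mathcal F_t$-measurable error terms. Now $q'(X_t)=(1+o(1))\Delta\sqrt k$, $0\le q''\le1$ and $1/k\le2\Delta^2/L$. Hence the jump $\Lambda=q(X_{t+1})-q(X_t)$ of $\log\rho$ satisfies

$$\Lambda=(1+o(1))\Delta^2/2-(1+o(1))\tau\Delta\xi+O\big(\Delta^2(1+\xi^2)/L\big).$$

Integrating over the standard normal $\xi$ gives, for each fixed $\beta\in\mathbb R$,

$$\log\mathbb E_\xi e^{\beta\Lambda}=\big(\beta+\beta^2\tau^2+o(1)\big)\Delta^2/2,\qquad \mathbb E_\xi|e^\Lambda-1|^3\le C\Delta^3.\tag{6}$$

**Step 3: proof of (a).** By (4) and (6), before $\zeta$,

$$\mathbb E[\rho_{t+1}-\rho_t\mid\mathcal F_t]=r_t(\mathbb E_\xi e^\Lambda-1)\le C\Delta^2.$$

So every stopping time $\zeta'\in[t_1,T\wedge\zeta]$ satisfies

$$\mathbb E[\rho_{\zeta'};\ \zeta>t_1]\le Ce^L.\tag{7}$$

Markov's inequality gives the upper tail in (a).

For the lower tail, let $y_t=\rho_t^{-1/2}$. Since $\tau\le1$, (6) with $\beta=-1/2$ gives a constant $c_0>0$ such that, before $\zeta$,

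$$\mathbb E[y_{t+1}-y_t\mid\mathcal F_t]\le-c_0\Delta^2r_ty_t^3 .$$

Define the predictable sequence $B_{t_1}=c_0e^L/2$, $B_{t+1}=(B_t-c_0\Delta^2r_t)_+$. The function $F(y,B)=y(1+By^2)^{-1/2}$ is increasing and concave in $y\ge0$. It satisfies $-\partial_BF=\frac12y^3\partial_yF$, and $\partial_yF$ decreases in $B$. Consequently,

$$\mathbb E[F(y_{t+1},B_{t+1})\mid\mathcal F_t]\le F(y_t,B_{t+1})-c_0\Delta^2r_ty_t^3\,\partial_yF(y_t,B_{t+1})\le F(y_t,B_t).$$

Thus $F(y_t,B_t)$, stopped at $\zeta$, is a nonnegative supermartingale. Its initial value is at most $B_{t_1}^{-1/2}=Ce^{-L/2}$.

On $\{\zeta>T,\ \sum_th_t\le T/4\}$, (4) gives $\sum_tr_t\ge T/2$. Then $B_T=0$, and the terminal value is $\rho_T^{-1/2}$. Markov's inequality and (5) give the lower tail.

**Step 4: proof of (b).** The statement about $W_{a,T}$ follows from Step 1. Fix $M$, and let $\zeta'$ be the minimum of $T$, $\zeta$ and the first $t\ge t_1$ with $Y_t>M$. By (7), $\mathbb P(\zeta'<T)\le C\sigma/M+o(1)$.

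Since $\Delta\to0$, (6) shows that before $\zeta'$ the increment $Y_{t+1}-Y_t$ has conditional mean $r_t(\sigma+1+o(1))/T$. Its conditional second moment is $r_tY_t(2+o(1))/T$, and its third absolute moment is $o(1/T)$.

Fix $\lambda>0$ and put

$$\varphi(s,y)=\{1+\lambda(1-s)\}^{-\sigma-1}\exp\Big(-\frac{\lambda y}{1+\lambda(1-s)}\Big).$$

This function has bounded derivatives on $[0,1]\times[0,\infty)$. It solves $\partial_s\varphi+(\sigma+1)\partial_y\varphi+y\,\partial_y^2\varphi=0$. By Taylor's formula and (4), the conditional drift of $\varphi(t/T,Y_t)$ before $\zeta'$ is $O(h_t+o(1))/T$. By (5), these drifts sum to $o(1)$ in mean.

Finally, $t_1/T\to0$ and $Y_{t_1}\to0$ in probability. Letting $M\to\infty$ gives $\mathbb Ee^{-\lambda Y_T}\to\varphi(0,0)=(1+\lambda)^{-\sigma-1}$. ∎

## Appendix B. Proofs for the Wald Statistics

We keep the rescaling of Appendix A. Write $W=W_{a,T}$, $N=N_{a,T}$, $\bar z=\tau z$ and $D=\tau D_a$, so that arm $a$ has true mean $-D$. In these units,

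$$n_*=\tfrac12\tau^2\bar z^2\,T\,\overline\Phi(\bar z),\qquad \gamma_a=\bar zD\sqrt{n_*}.$$

Fix $\varepsilon\in(0,1/8)$, and assume that $z$ exceeds a constant depending on $K$ and $\varepsilon$. Constants $C_\varepsilon,c_\varepsilon$ depend on $K$ and $\varepsilon$ but not on $\sigma$.

### B.1 Change of measure

For a sign $\varsigma\in\{+1,-1\}$, let

$$E=\{z\le-\varsigma W\le z+1,\ N\ge\varepsilon z^2\}.$$

The sign $\varsigma=+1$ corresponds to the lower tail. A union bound handles the small counts excluded from $E$:

$$\mathbb P(-\varsigma W\ge z,\ N<\varepsilon z^2)\le\varepsilon z^2\,\overline\Phi(z)\le\varepsilon z\phi(z).\tag{8}$$

Let $\mathbb P^\eta$ be the law with the mean of arm $a$ lowered by $\tau\eta$. We always center $W$ at the original mean. The likelihood ratio on $\mathcal F_T$ is $d\mathbb P^\eta/d\mathbb P=\phi(W+\eta\sqrt N)/\phi(W)$. By Fubini's theorem,

$$\big(2\Phi(\sqrt z)-1\big)\mathbb P(E)=\int_{\mathbb R}\mathbb E^\eta\Big[\sqrt N\phi(W);\ E,\ |W+\eta\sqrt N|\le\sqrt z\Big]d\eta .$$

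Only $\varsigma\eta>0$ contributes. Substitute $\eta=\varsigma z/\sqrt n$ with $n=e^v$. The event in the integrand forces $|\log N-v|\le\iota$, where $\iota=4/\sqrt z$. Hence

$$\mathbb P(E)=\big(1+O(z^{-1/2})\big)\,\frac{z\phi(z)}2\int_{\mathbb R}J(v)\,dv,\tag{9}$$

where

$$J(v)=\mathbb E^\eta\Big[e^{-(W^2-z^2)/2};\ E,\ |W+\eta\sqrt N|\le\sqrt z\Big]\le\mathbb P^\eta\big(|\log N-v|\le\iota\big).$$

Under $\mathbb P^\eta$, arm $a$ has signed gap $\Delta=D+\tau\eta$. The quantities in Lemma A.3 become

$$x=\Delta\sqrt n=De^{v/2}+\varsigma\bar z,\qquad \ell=\log T-v .$$

Note that $J(v)=0$ unless $\ell\ge-\iota$ and $n\ge\varepsilon z^2/2$.

### B.2 Localizing the integral

Call $v$ *flat* if $|D|\sqrt n\le\bar z/2$, and *steep* otherwise. For $\varsigma=-1$, let $I=\emptyset$. For $\varsigma=+1$, let $I$ be the interval

$$I=\{v\text{ flat}:\ \bar z^2/20\le\ell\le2\bar z^2,\ n\ge\varepsilon z^2/2\}.$$

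**Lemma B.1.** *For $\ell_0\ge16$,*

$$\int_{\{\ell>\ell_0\}\setminus I}J\,dv\le C\varepsilon+\frac{C_\varepsilon}{\sqrt{\log\ell_0}},\qquad \int_{\{\ell\le\ell_0\}}J\,dv\le\ell_0+1 .$$

*If $\sigma$ and $\ell_0$ are fixed and $z\to\infty$, the second integral is at most $\varepsilon+o(1)$.*

*Proof.* The steep $v$ with $x>0$ form an interval. On it, $\log x$ is monotone and

$$\Big|\frac{d\log x}{dv}\Big|=\frac{|D|\sqrt n}{2x}\ge\frac16 .\tag{10}$$

We split $\{\ell>\ell_0\}$ into three parts.

*Case 1: $x\le(1-2\varepsilon)\sqrt{2\ell}$.* Lemma A.3(a), applied at $ne^\iota$, gives $J\le C_\varepsilon e^{-c_\varepsilon\ell}$. This part contributes at most $C_\varepsilon e^{-c_\varepsilon\ell_0}$.

*Case 2: $x\ge(1+2\varepsilon)\sqrt{2\ell}$.* Lemma A.3(b), applied at $ne^{-\iota}$, gives $J\le C_\varepsilon\omega(x^2)$. By (10), the steep points contribute at most $C_\varepsilon\int_{\sqrt{2\ell_0}}^\infty x^{-3}dx$. At flat points, $x\asymp\bar z$ and $\ell_0<\ell\le2\bar z^2$. If there are any, they contribute at most $C_\varepsilon\bar z^2\omega(\bar z^2)\le C_\varepsilon/\sqrt{\log\ell_0}$.

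*Case 3: $|x/\sqrt{2\ell}-1|<2\varepsilon$.* Flat points have $\varsigma=+1$ and $x\in[\bar z/2,3\bar z/2]$, so those with $J>0$ lie in $I$. On the steep interval, (10) and $\ell\ge16$ show that $\log(x/\sqrt{2\ell})$ is monotone, with slope at least $1/8$ in absolute value. So the steep points have measure at most $C\varepsilon$.

This proves the first bound. The second follows from $J\le1$.

For the last claim, consider $\varepsilon\le\ell\le\ell_0$. The set $\{|x|\le\sqrt{\bar z}\}$ has measure $O(\bar z^{-1/2})$. Off it, $J\to0$ uniformly, by Lemma A.3(b) when $x>0$ and by Lemma A.3(c) when $x<0$. ∎

Now let $\varsigma=+1$, and put

$$u=v-\log n_*,\qquad y(v)=\bar z|D|e^{v/2}=|\gamma_a|e^{u/2},\qquad f(v)=u+q(\bar z+De^{v/2})-q(\bar z).$$

Define $U$ by $W=-z-U/z$. Let $X_T$ and $Y_T$ be as in Appendix A.3, for the instance $\mathbb P^\eta$. Their definitions give the identities

$$X_T=\bar z+D\sqrt N+\tau U/z,\qquad \log Y_T=u+q(X_T)-q(\bar z)+2\log(\bar z/x).\tag{11}$$

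**Lemma B.2.** *Let $\bar z\ge4$, and put $\chi(v)=\inf_{|v'-v|\le\iota}|f(v')-\log2\sigma|$. For $v\in I$,*

$$J(v)\le C_\varepsilon e^{-c\chi(v)}+C_\varepsilon\,\omega(\bar z^2).\tag{12}$$

*Moreover, $\int_IJ\,dv\le C_\varepsilon$, and for $y_0\ge20$,*

$$\int_{I\cap\{y\ge y_0\}}J\,dv\le C_\varepsilon\Big(\frac1{y_0}+\frac1{\sqrt{\log\bar z}}\Big).$$

*Proof.* On $I$ we have $0<\Delta\le3/\sqrt\varepsilon$ and $L=\ell+2\log x\ge\bar z^2/20$. So Proposition A.4(a) applies.

On the event defining $J$, we have $0\le U\le z$, and the weight is at most $e^{-U}$. Since $q'\le C\bar z$ on the relevant range, (11) gives $|\log Y_T-f(\log N)|\le C(1+U)$. Also $\log Y_T-\log2\sigma=\log\rho_T-L$. Therefore

$$\chi(v)\le|\log\rho_T-L|+C(1+U).$$

So either $U\ge c\chi(v)-1$ or $|\log\rho_T-L|\ge\chi(v)/2$. This proves (12).

On the $\iota$-neighborhood of $I$, we have $q'(\bar z+De^{v/2})\in[0.4\bar z,2\bar z]$. Hence $f'-1$ has the sign of $D$, and $y/5\le|f'-1|\le y$. It follows that $f'\ge1/2$ where $y\le1/2$. Where $y\ge10$, $f'$ has constant sign and $|f'|\ge y/10$. The stretch in between has length at most $2\log20$.

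Thus $I\cap\{\chi\le s\}$ has measure at most $C(1+s)$. Its part with $y\ge y_0$ has measure at most $Cs/y_0+2\iota$. Now integrate (12), using $e^{-c\chi}=\int_\chi^\infty ce^{-cs}ds$ and $|I|\,\omega(\bar z^2)\le C/\sqrt{\log\bar z}$. ∎

### B.3 Proof of Theorem 3.1

Take $\varepsilon=1/10$ and $\ell_0=16$. If $\bar z<4$, then $|I|\le32$. Otherwise Lemma B.2 applies. In both cases, Lemma B.1 then gives $\int J\,dv\le C$.

By (8) and (9), $\mathbb P(z\le|W|\le z+1)\le Cz\phi(z)$ for all $z\ge z_0(K)$. Summing over $z,z+1,\dots$ gives

$$\mathbb P(|W|\ge z)\le Cz\phi(z)\le C(1+z^2)\overline\Phi(z).$$

For $z<z_0(K)$, enlarge the constant. ∎

### B.4 Proof of Theorem 3.2

By Theorem 3.1, $\mathbb P(|W|>z+1)=o(z\phi(z))$. Letting $\ell_0\to\infty$ in Lemma B.1 gives

$$\limsup\int_{\mathbb R\setminus I}J\,dv\le C\varepsilon.\tag{13}$$

For the upper tail, $I$ is empty. The claim then follows from (1), (8), (9) and (13), as $\varepsilon\to0$.

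For the lower tail, put $g(u)=u+\gamma_ae^{u/2}$. Fix $y_0\ge20$ and $u_0>0$, and let $\mathcal C=\{v:|u|\le u_0,\ y\le y_0\}$. We show that

$$J(v)=\psi_\sigma(g(u))+o(1)\quad\text{uniformly on }\mathcal C.\tag{14}$$

It suffices to consider sequences $v\in\mathcal C$ along which $g(u)$ converges, say to $g_0$. Condition (2) says that $n_*/z^2\to\infty$. Hence

$$x\sim\bar z,\qquad\Delta\to0,\qquad \ell\sim\bar z^2/2,\qquad L=q(\bar z)+O(1).$$

In particular, $\mathcal C\subset I$ eventually, and Proposition A.4(b) applies under $\mathbb P^\eta$. It shows that $|W+\eta\sqrt N|\le L^{1/4}\le\sqrt z$ with probability tending to one.

It also gives $q(X_T)=q(\bar z)+O_{\mathbb P}(1)$, so $X_T=\bar z+O_{\mathbb P}(1/z)$. Since $X_T=x\sqrt{N/n}-\tau(W+\eta\sqrt N)$, we get $N/n\to1$ in probability. Expanding $q$ at $\bar z$ in (11) now yields

$$\log Y_T=g(u)+U/\sigma+o_{\mathbb P}(1).$$

Thus $U\Rightarrow\sigma(\log Y-g_0)$, with $Y\sim\mathrm{Gamma}(\sigma+1,1)$. The constraints defining $J$, other than $U\ge0$, hold with probability tending to one. The limit of $U$ has no atom, so

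$$J(v)\to\mathbb E\big[e^{-\sigma(\log Y-g_0)};\ Y\ge e^{g_0}\big]=\frac{e^{\sigma g_0}}{\Gamma(\sigma+1)}\int_{e^{g_0}}^\infty e^{-s}\,ds=\psi_\sigma(g_0).$$

This proves (14).

It remains to bound the integral over $I\setminus\mathcal C$. By Lemma B.2, the part with $y>y_0$ contributes at most $C_\varepsilon/y_0+o(1)$. Where $y\le y_0$, we have $\chi(v)\ge|u|-C_{\sigma,y_0}$. By (12), the part with $y\le y_0$ and $|u|>u_0$ therefore contributes at most $C_{\varepsilon,\sigma,y_0}e^{-cu_0}+o(1)$. The matching truncation of $\Psi_\sigma$ is (16) below.

Let $u_0\to\infty$, then $y_0\to\infty$, and use (13). This gives

$$\limsup\Big|\int J\,dv-\Psi_\sigma(\gamma_a)\Big|\le C\varepsilon .$$

The theorem follows from (1), (8) and (9), as $\varepsilon\to0$. ∎

**Remark B.3.** Suppose that $D_a=0$ and $T\overline\Phi(z/\sqrt\sigma)\to0$. Then $f(v)=\log(n/n_*)\to\infty$ uniformly on $I$, so (12) gives $\int_IJ\,dv\to0$. The lower-tail error is then $o(\alpha\log(1/\alpha))$. Hence the law at ties fails below the threshold (2).

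### B.5 Proof of Theorem 3.4

Drop the subscript $T$, and put $\widetilde N=N_1N_2/T$. The pair

$$V=\sqrt{N_2/T}\,W_1-\sqrt{N_1/T}\,W_2,\qquad V^\perp=\sqrt{N_1/T}\,W_1+\sqrt{N_2/T}\,W_2$$

is a rotation of $(W_1,W_2)$. Let $\mathcal B=\{N_1\wedge N_2\ge T/z^6\}$.

**Step 1: the event $\mathcal B$ is negligible.** Lower the two means by $\tau(\eta+s)$ and $\tau s$. The likelihood ratio is

$$\frac{\phi\big(V+\eta\sqrt{\widetilde N}\big)}{\phi(V)}\cdot\frac{\phi\big(V^\perp+\eta N_1/\sqrt T+s\sqrt T\big)}{\phi(V^\perp)} .$$

A common shift of all rewards by $-\tau s$ leaves $(V,N_1)$ unchanged and translates $V^\perp$ by $-s\sqrt T$. For $F\ge0$, integrate the expectation of $F(V,N_1)\sqrt T\phi(V^\perp)$ under the shifted law over $s\in\mathbb R$. Evaluating it once by the translation and once by the likelihood ratio gives

$$\mathbb E^\eta F(V,N_1)=\mathbb E\Big[F(V,N_1)\,\phi\big(V+\eta\sqrt{\widetilde N}\big)\big/\phi(V)\Big].$$

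So the derivation of (9) applies to $(V,\widetilde N)$ in place of $(W,N)$. For every $z'\ge z$,

$$\mathbb P(z'\le|V|\le z'+1,\ \mathcal B)\le Cz'\phi(z')\sum_{\varsigma=\pm1}\int_{T/(4z^6)\le n\le T}\mathbb P^{\varsigma z'/\sqrt n}\big(\widetilde N\ge n/2\big)\,dv .$$

The range of integration has length $O(\log z)$. On it, $\ell=O(\log z)$, and $n\to\infty$ by (2).

Under the shifted law, the worse arm has gap $|x|/\sqrt n$, where $x=D\sqrt n+\varsigma\tau z'$. Its pull count is at least $\widetilde N$. If $|x|\ge\sqrt z$, Lemma A.3(b) bounds the integrand by $C/z$. The remaining $v$ have measure $O(z^{-1/2})$. Summing over $z'=z,z+1,\dots$ gives

$$\mathbb P(|V|\ge z,\ \mathcal B)=o(z\phi(z)).\tag{15}$$

**Step 2: reduction to one arm.** By Theorem 3.1, we may restrict to $|W_1|,|W_2|\le2z$.

If $N_2<T/z^6$, then $V=-W_2+O(z^{-2})$. By the upper-tail statement of Theorem 3.2, this case contributes $o(z\phi(z))$ to $\mathbb P(V\le-z)$.

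If $N_1<T/z^6$, then $V=W_1+O(z^{-2})$. For $z'=z+O(z^{-2})$, we also have

$$\mathbb P(W_1\le-z',\ N_1\ge T/z^6)=o(z\phi(z)).$$

Indeed, adding the constraint $N_1\ge T/z^6$ to $E$ makes $J$ vanish on $I$, and (13) applies.

Together with (15), this places $\mathbb P(V\le-z)$ between the two numbers $\mathbb P(W_1\le-z\pm Cz^{-2})$, up to $o(z\phi(z))$. Moving $z$ by $O(z^{-2})$ changes $z\phi(z)$ and $\gamma_1$ by factors $1+o(1)$. Since $\Psi_\sigma$ is continuous and vanishes at infinity, Theorem 3.2 completes the proof. ∎

## Appendix C. Technical Lemmas

**Lemma C.1.** *Let $w(k)=k^{-1/2}\sum_{i\le k}\xi_i$ with independent standard normal $\xi_i$. Let $s,x,\delta>0$.*

*(a) We have $x\le q'(x)\le x+1/x$ and $1/\overline\Phi(x)\le C(1+x)e^{x^2/2}$. Also $0\le q''\le1$ on $\mathbb R$.*

*(b) $\mathbb P(\max_{s\le k\le4s}|w(k)|\ge x)\le C(1+x)e^{-x^2/2}$.*

*(c) $\mathbb P(|w(k)|\ge\delta\sqrt k\text{ for some }k\ge s)\le2e^{-s\delta^2/2}$.*

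*Proof.* Part (a) collects standard properties of Mills' ratio. For (b), assume $x\ge1$ and cover $[s,4s]$ by $O(x^2)$ intervals with endpoint ratio $1+x^{-2}$. By Lévy's inequality, each contributes at most $4\overline\Phi(x/\sqrt{1+x^{-2}})\le Cx^{-1}e^{-x^2/2}$. For (c), apply the maximal inequality to the martingales $\exp(\pm\delta\sqrt k\,w(k)-k\delta^2/2)$. ∎

**Proof of Proposition 3.3.** The function $\sigma\psi_\sigma$ is the density of the logarithm of a $\mathrm{Gamma}(\sigma,1)$ variable. Hence $\Psi_\sigma(0)=1/\sigma$. For $\gamma>0$, the map $g(u)=u+\gamma e^{u/2}$ has $g'>1$, so $\Psi_\sigma(\gamma)<1/\sigma$.

Let $y_0\ge20$. Where $|\gamma|e^{u/2}>y_0$, the map $g$ is monotone with $|g'|\ge y_0/4$. Elsewhere, $|g(u)-u|\le y_0$. Since $\psi_\sigma(y)\le C_\sigma e^{-|y|}$,

$$0\le\Psi_\sigma(\gamma)-\int_{|u|\le u_0,\ |\gamma|e^{u/2}\le y_0}\psi_\sigma(g(u))\,du\le\frac4{y_0}+C_\sigma e^{y_0-u_0}.\tag{16}$$

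The truncated integral is continuous in $\gamma$ and has compact support. So $\Psi_\sigma$ is continuous and vanishes at infinity.

For $\gamma<0$, translating $u$ gives

$$\Psi_\sigma(\gamma)=\int\psi_\sigma\big(b-\varphi(u)\big)\,du,\qquad \varphi(u)=2e^{u/2}-u-2,\qquad b=\log(4/\gamma^2)-2 .$$

Here $b$ ranges over $\mathbb R$. Let $\lambda(h)$ be the length of $\{\varphi\le h\}$. Since $\varphi$ is convex with a nondegenerate minimum $\varphi(0)=0$, the function $\lambda$ is concave and $\lambda(h)\le C(\sqrt h+h)$.

On $u<0$ we have $|\varphi'|<1$, and on $u>0$ we have $\varphi'\le C(1+\varphi)$. So $\lambda'(h)\ge1+c/(1+h)$. For large $b$, it follows that

$$\Psi_\sigma(\gamma)=\int_0^\infty\psi_\sigma(b-h)\lambda'(h)\,dh\ge\frac1\sigma-\int_b^\infty\psi_\sigma(y)\,dy+\frac{c}{\sigma b}>\frac1\sigma .$$

It remains to find the order of $c_\sigma$. Stirling's formula gives, uniformly in $\sigma\ge1$ and $y$,

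$$\psi_\sigma(\log\sigma+y)\asymp\sigma^{-1/2}\exp\{-\sigma(e^y-1-y)\}.$$

Taking $b=\log\sigma$ and integrating over $|u|\le\sigma^{-1/4}$ gives $c_\sigma\ge c\,\sigma^{-3/4}$.

Conversely, $\{y:\sigma(e^y-1-y)\le s\}$ is an interval of length at most $C(1+s)\sigma^{-1/2}$. By concavity of $\lambda$, the preimage under $\varphi$ of any interval of that length has measure at most $C(1+s)\sigma^{-1/4}$. Integrating against $e^{-s}ds$ gives $\Psi_\sigma(\gamma)\le C\sigma^{-3/4}$ for all $\gamma<0$. ∎
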